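# Learning the Exact Topology of Undirected Consensus Networks with Time-Varying and Adversarial Weights

Claude

*Autonomous unpublished manuscript*

*Abstract*— In this article, the topology of a noisy consensus network is learned passively with no model for the link weights. The weights may change at every round and may be chosen, using the entire past, to mislead the observer. All $m$ agents are observed, and their noises are independent stationary Gaussian processes whose unknown spectra are bounded away from zero and infinity. We show that second order statistics no longer determine the topology. The main result is that one infinite trajectory does determine every connected topology under the classical conditions for consensus: self weights at least $\alpha$, each link used with weight at least $\alpha$ once in every $B$ rounds, and bounded delays. Suppose also that there are no delays, degrees are at most $d$, the noise is autoregressive of bounded order, and neighboring states stay within a fixed distance in most rounds. Then $O(\log m)$ rounds suffice. For white noise and fixed $d\ge2$ and $B$, the number of rounds is of order $\alpha^{-B(d-1)-2}\log m$, which is optimal for small $\alpha$. If the weights are independent of the noise, it falls to $\alpha^{-2}\log m$, up to a power of $\log(1/\alpha)$.

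## I. INTRODUCTION

Consensus protocols are used in vehicle coordination, sensor networks and distributed optimization largely because they tolerate an unreliable medium. Agreement is reached even when weights change, links fail and messages arrive late. It is enough that the agents form convex combinations, keep some weight on themselves, and use each link of a connected graph regularly [1], [2], [3].

With noisy receivers the states keep fluctuating, and an observer may try to infer the graph from these fluctuations. An operator wants such inference to survive packet drops. Agents who wish to keep their links secret want it to fail. Both face the same question: do the data determine the topology when nothing is assumed about the weights beyond the usual conditions for consensus, and after how many rounds?

Talukdar et al. [4] recover undirected consensus networks under colored noise by using the phase of Wiener filters to prune the kin graph of [5]; see also [6]. They report packet drops in their experiment, but their guarantee is for constant weights. So are the logarithmic sample bounds of [7] for white noise and of [8] for colored noise. Directed information [9] covers nonlinear dynamics, but it need not return the communication graph when the weights have hidden common causes or depend on distant states. The methods for time-varying graphs reviewed in [10] fit a sequence of graphs and detect the switching times. Feedback designs that obstruct topology inference are studied in [11]. We know of no earlier guarantee of exact recovery for weights that vary without a model.

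In this article we answer the question for fully observed networks with independent Gaussian noises, whose spectra are bounded above and below. The contributions are the following.

1. A cycle and a complete graph with varying weights can have identical correlation functions, so Wiener filtering cannot succeed in general (Theorem 4.1).
2. Under the classical conditions for consensus, one infinite trajectory determines a connected topology almost surely. No parameter needs to be known and no weights are excluded as pathological (Theorem 5.1).
3. Without delays, $O(\log m)$ rounds suffice if the degree and the autoregressive order of the noise are bounded and neighbors approximately agree in most rounds (Theorem 6.4). If links never fail, an approximate order is enough (Theorem 6.5).
4. For white noise, the exponent of the minimum weight in this bound is optimal. For symmetric weights and a single link added to a known connected graph, the exponent is given exactly by a minimum cut rank (Theorem 7.1 and Corollary 7.2).

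The method rests on one observation: a neighbor whose state equals that of agent $i$ exerts no force on $i$, whatever its weight. From time to time the noise aligns several neighbors in this way, and so performs by itself an experiment resembling the node knockout of [12]. Related ideas exist elsewhere. Waiting for an informative local pattern is used to learn graphical models from Glauber dynamics [13], [14]. Conditioning on a thin set to remove random coefficients is used in econometrics [15]. The sinc kernel of Section VI comes from density estimation [16]. The added difficulty here is that the protocol influences when the pattern occurs, and can correlate it with the memory of the noise.

Sections II and III give the preliminaries and the model. Section IV shows the limits of Wiener filtering. Section V proves identifiability, and Section VI presents the learning algorithm. Lower bounds are derived in Section VII, followed by conclusions in Section VIII.

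## II. PRELIMINARIES

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph on $m\ge2$ nodes, and let $\mathcal N_i$ be the set of neighbors of $i$. For a horizon $T$, write $\langle Y\rangle:=\frac1T\sum_{t=0}^{T-1}Y(t)$. The letters $c,C$ denote positive constants that may change from line to line.

*Definition 1 (Agreement):* Agents $i$ and $j$ $(M,\beta)$-agree if $|x_i(t)-x_j(t)|>M$ for at most $\beta T$ of the rounds $t<T$. The event that all pairs of neighbors $(M,\beta)$-agree is denoted by $\mathcal A$.

*Definition 2 (Cut Rank):* Let $i,j$ be nonadjacent nodes of a connected graph $\mathcal H$. For a set $U$ that contains $i$ and not $j$, let $\partial U$ be the set of links leaving $U$. The rank of $\partial U$ is the number of links in a spanning forest of $\partial U$. The cut rank $\rho$ of $i,j$ is the smallest rank of a set $\partial U$ that contains no path from $i$ to $j$.

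Taking $U=\{i\}$ shows that $\rho$ is at most the degree of $i$. Also, $\rho$ is at least the number of internally disjoint paths from $i$ to $j$, because choosing one cut link from each path gives a forest.

*Lemma 2.1:* Let $(\mathcal F_t)$ be a filtration, let $Y(t)$ be $\mathcal F_{t+n}$-measurable, and put $\bar Y(t):=\mathbb E[Y(t)|\mathcal F_t]$.

(i) If $\sup_t\mathbb EY(t)^2<\infty$, then $\langle Y-\bar Y\rangle\to0$ almost surely.

(ii) If $\mathbb E[|Y(t)|^q|\mathcal F_t]\le q!\,C_0^qv^{q-1}$ for all integers $q\ge2$, then for $0<\epsilon\le1$,
$$\mathbb P(|\langle Y-\bar Y\rangle|>\epsilon)\le2e^{-cT\epsilon^2/v},\qquad c=c(n,C_0).$$

(iii) A centered Gaussian vector of dimension at most $T$ and covariance at most $vI$ has squared norm at most $4vT$, with probability at least $1-e^{-T/2}$.

*Proof:* Along each residue class modulo $n$, $Y-\bar Y$ is a martingale difference sequence. The martingale strong law gives (i). For (ii), expanding the exponential gives $\mathbb E[e^{\lambda(Y-\bar Y)}|\mathcal F_t]\le e^{2C_0^2\lambda^2v}$ when $|\lambda|C_0v\le1/2$. Combine the classes by Hölder's inequality and apply Markov's inequality with $\lambda=\pm c\epsilon/v$. Part (iii) is the Chernoff bound for a chi-square variable. ∎

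## III. CONSENSUS DYNAMICS

The agents follow
$$x_i(t+1)=\sum_{j\in\mathcal N_i\cup\{i\}}a_{ij}(t)x_j(t)+p_i(t),\tag{1}$$
where $A(t)=[a_{ij}(t)]$ is nonnegative, has unit row sums, and vanishes on pairs of distinct nonadjacent nodes. Equivalently,
$$\Delta x_i(t):=x_i(t+1)-x_i(t)=u_i(t)+p_i(t),\qquad u_i(t):=\sum_{j\in\mathcal N_i}a_{ij}(t)\big(x_j(t)-x_i(t)\big).\tag{2}$$

Throughout, the noises $(p_i(t))_{t\in\mathbb Z}$ are independent, centered, stationary Gaussian processes with spectral densities in $[1/\kappa,\kappa]$. Unit white noise has density one. Such noise is ergodic. The covariance of finitely many samples, conditional on any set of other samples, lies between $\kappa^{-1}I$ and $\kappa I$.

Projection on the past gives coefficients with $\sum_l\phi_{il}^2\le\kappa^2$ such that, for every $q\ge0$,
$$p_i(t+q)=\sum_{l=1}^q\phi_{il}\,p_i(t+q-l)+h_{i,q}(t)+w_i(t+q),\qquad h_{i,q}(t):=\sum_{l>q}\phi_{il}\,p_i(t+q-l).\tag{3}$$
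The innovations $w_i(t)$ are independent Gaussians with variances in $[1/\kappa,\kappa]$. The term $h_{i,q}(t)$ depends only on the noise before $t$, and its variance is at most $\kappa\sum_{l>q}\phi_{il}^2$. By (3), its spectral density is bounded in terms of $q$ and $\kappa$. The noise has **order** $L$ if $\phi_{il}=0$ for $l>L$. White noise has order zero.

Let $\mathcal F_t$ be generated by the noise before time $t$ and by an arbitrary random seed independent of the noise.

*Definition 3 (Protocol):* A protocol consists of an $\mathcal F_0$-measurable initial state and $\mathcal F_t$-measurable matrices $A(t)$. It is **oblivious** if the matrices depend on the seed alone. It is $(\alpha,B)$-**persistent**, with $\alpha>0$, if for all $t\ge 0$, all $i$ and all $j\in\mathcal N_i$,
$$a_{ii}(t)\ge\alpha,\qquad\max_{t\le s<t+B}a_{ij}(s)\ge\alpha.$$

Thus the weights may depend on all present and past states, which includes nonlinear protocols. They cannot depend on the noise that is about to be added. Link failures that are independent of the noise give an oblivious protocol, however they are correlated across links and rounds.

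In Lemma 3.1 and Section V we also allow **delays**. There $x_j(t)$ is replaced by $x_j(t-\tau_{ij}(t))$ in (1) and (2), where $\tau_{ij}(t)\in\{0,\dots,D\}$ is $\mathcal F_t$-measurable and $\tau_{ii}=0$. The initial state then consists of $x(-D),\dots,x(0)$.

The next two lemmas are proved in the Appendix. The first is the classical contraction estimate [2].

*Lemma 3.1:* Let $\mathcal G$ be connected and the protocol persistent, with delays at most $D$. Let $O(t)$ be the largest minus the smallest state in rounds $t-D,\dots,t$. There are $C$ and $\lambda<1$, depending only on $m,\alpha,B,D$, such that for all large $t$,
$$O(t)\le1+\bar O(t),\qquad\bar O(t):=C\sum_{l\ge1}\lambda^l\max_k|p_k(t-l)|.$$

*Lemma 3.2:* Consider an oblivious protocol whose initial states differ by at most one. Suppose that, for some $\lambda\in(0,1)$ and all $t$ and $v\perp\mathbf 1$,
$$\mathbb E\big[\,|A(t)^\top v|^2\,\big|\,A(t+1),A(t+2),\dots\big]\le\lambda|v|^2.$$
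For every $\beta>0$ there are $M$ and $c$, depending only on $\beta,\lambda,\kappa$, such that $\mathbb P(\mathcal A)\ge1-m^2e^{-cT}$.

*Remark 1:* Take a graph of degree at most $d$ with algebraic connectivity $\lambda_2$, and give each working link the weight $1/(2d)$. Suppose each link works with conditional probability at least $\eta$, given the later rounds. Then $0\preceq A(t)\preceq I$, so Lemma 3.2 applies with $\lambda=1-\eta\lambda_2/(2d)$. On expanders with such packet drops, $M$ does not depend on $m$.

## IV. LIMITS OF WIENER FILTERING

The cycle and the complete graph on four nodes have the same kin graph. With varying weights, they can also have the same Wiener filters.

*Theorem 4.1:* There are symmetric, oblivious, persistent protocols on the 4-cycle and on the complete graph with four nodes, both with unit white noise, for which $\mathbb E[x(t)x(s)^\top]$ is the same for all $t,s\ge0$.

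*Proof:* Put weight $a$ on the four cycle links and $b$ on the two diagonals. In a fixed orthonormal basis, $A$ is diagonal with entries $1$, $1-2a-2b$ (twice) and $1-4a$. Consider the sequences of period eight
$$\ell=(0.6,-0.8,0,\,-0.9,0.8,0,\,-0.06,0),\qquad\ell'=(0.9,-0.8,0,\,-0.6,0.8,0,\,0.06,0),$$
with a uniformly random phase. On the cycle use $a=(1-\ell)/4$ and $b=0$. On the complete graph use $a=(1-\ell')/4$ and $b=(\ell'-\ell)/4\ge0$. Both protocols are $(0.025,8)$-persistent. Start the average at zero and the other modes in steady state.

The modes are uncorrelated, and the first three have the same law in both networks. The last one satisfies $\xi(t+1)=\ell(t)\xi(t)+w(t)$, or the same equation with $\ell'$. It is reset at each zero, so its covariances vanish beyond lag two.

A block $(y,z,0)$ contributes $3+y^2+z^2+y^2z^2$, $y+z+y^2z$ and $yz$ to the sums of covariances over a period at lags $0,1,2$. A block $(y,0)$ contributes $2+y^2$, $y$ and $0$. Up to order, the blocks of $\ell'$ are the negatives of those of $\ell$. Hence lags zero and two agree, and lag one changes sign. For $\ell$, the sum at lag one is $-0.488+0.548-0.06=0$. ∎

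## V. LEARNING TOPOLOGY FROM SPONTANEOUS KNOCKOUTS

Fix $i\ne j$, integers $L,s\ge1$, and $0<\epsilon\le1/2$. In this section $L$ is only a window length, and the noise need not have finite order. Let $E_s(t)$ be the event
$$\big|x_k(t+r)-x_i(t)-\mathbf 1\{k=j,\ r>L\}\big|\le\epsilon\quad\text{for all }k\in\mathcal V,\ 1\le r\le L+s.$$
In words, all agents nearly coincide for $L$ rounds, and then agent $j$ stands one unit above the others for $s$ rounds.

Put $I_s(t):=(2\epsilon)^{-m(L+s)}\mathbf 1_{E_s(t)}$ and $t_s:=t+L+s$. Define
$$\gamma_{ij}^{(s)}:=\limsup_{L\to\infty}\ \limsup_{\epsilon\to0}\ \limsup_{T\to\infty}\frac{|\langle I_s(t)\,\Delta x_i(t_s)\rangle|}{\langle I_s\rangle},$$
where $1/\epsilon$ runs over the integers and $0/0=0$. This is a measurable function of the trajectory alone.

*Theorem 5.1:* Let $\mathcal G$ be connected. Consider any persistent protocol with bounded delays, and any noise as in Section III. Almost surely,
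$$(i,j)\in\mathcal E\iff\gamma_{ij}^{(s)}>0\text{ for some }s.$$
In particular, such protocols on different connected graphs have mutually singular trajectory laws.

*Proof:* Take $L\ge D+2$. Constants $c,C,K$ may depend on $m,\alpha,B,D,\kappa,s$, but not on $L$ or $\epsilon$. The constant $C_L$ may also depend on $L$. Terms $o(1)$ vanish almost surely as $T\to\infty$.

*Step 1: frequency of the event.* Given $\mathcal F_t$, the map from $p(t),\dots,p(t_s-1)$ to $x(t+1),\dots,x(t_s)$ translates each sample by a function of the earlier ones. It is therefore a bijection that preserves Lebesgue measure. So $\mathbb E[I_s(t)|\mathcal F_t]$ is an average of values of the conditional density of the noise, taken at points that produce $E_s(t)$.

Split these samples into $P=(p(t+r))_{D<r<L}$ and the remainder $P'$. The dimension of $P'$ is $m(D+1+s)$, which does not depend on $L$. Every update is a convex combination, so on $E_s(t)$,
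$$|P|_\infty\le2\epsilon,\qquad|P'|_\infty\le O(t)+2.\tag{4}$$

Write the conditional density as $f_t(P)\,g_t(P'|P)$. It is Gaussian with a nonrandom covariance, so replacing $P$ by zero changes it by at most $C_L\epsilon$. The density $g_t(\cdot|0)$ has covariance between $\kappa^{-1}I$ and $\kappa I$. Denote its mean by $\mu(t)$, and put $F(t):=f_t(0)$. By (4) and Lemma 3.1, for large $t$,
$$cF(t)\,\mathbf 1\{\bar O(t)\le K,\ |\mu(t)|\le K\}-C_L\epsilon\ \le\ \mathbb E[I_s(t)|\mathcal F_t]\ \le\ CF(t)+C_L\epsilon.\tag{5}$$
Both bounds are stationary functions of the noise before $t$. The protocol no longer appears in them.

Let $\bar F:=\mathbb EF(t)>0$. By Bayes' rule, the law $Q$ with density $F(t)/\bar F$ is the law of the past noise given $P=0$. It is centered Gaussian, and conditioning does not increase variances. Hence $\mathbb E_Q\bar O\le C$ and
$$\mathbb E_Q|\mu|^2\le\mathbb E[\,|P'|^2\mid P=0]\le C.$$
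We can therefore fix $K$, independent of $L$, so that the event in (5) has $Q$-probability at least $1/2$. Lemma 2.1(i) and the ergodic theorem give
$$c\bar F-C_L\epsilon-o(1)\le\langle I_s\rangle\le C\bar F+C_L\epsilon+o(1).\tag{6}$$
In the same way, for any square integrable stationary function $H(t)\ge0$ of the noise before $t$,
$$\langle I_sH\rangle\le C\bar F\,\mathbb E_QH+C_L\epsilon\,\mathbb EH+o(1).\tag{7}$$

*Step 2: response of agent $i$.* Put $b_r:=a_{ij}(t_r)\mathbf 1\{\tau_{ij}(t_r)<r\}$, with $b_r=0$ if $j\notin\mathcal N_i$. On $E_s(t)$, we have $|u_i(t_r)-b_r|\le2\epsilon$ for $1\le r\le s$. It follows that $|p_i(t_r)+b_r|\le4\epsilon$ for $1\le r<s$. Also, $|p_i(t+r)|\le2\epsilon$ for $D<r\le L$. The samples with $0\le r\le D$ are bounded by (4).

Let $\theta_L^2:=\sum_{l\ge L-D}\phi_{il}^2$, which tends to zero. By (2) and (3), on $E_s(t)$ and for large $t$,
$$\Big|\Delta x_i(t_s)-w_i(t_s)-b_s+\sum_{r=1}^{s-1}\phi_{i,s-r}b_r\Big|\le C_L\epsilon+H(t),$$
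where
$$H(t):=|h_{i,L+s}(t)|+(D+1)\,\theta_L\,(\bar O(t)+3),\qquad\mathbb E_QH\le C\theta_L.$$

The conditional density of each new state vector is at most $C$. Thus $\mathbb E[I_s|\mathcal F_{t_r}]\le CI_r$ for $r\le s$. With $G_r:=\langle I_rb_r\rangle$, Lemma 2.1(i) gives
$$\langle I_sb_r\rangle\le CG_r+o(1),\qquad\langle I_sw_i(t_s)\rangle=o(1).\tag{8}$$
Write $R_s:=\langle I_s\Delta x_i(t_s)\rangle$. From (6)–(8),
$$|R_s-G_s|\le C\sum_{r<s}G_r+C\bar F\theta_L+C_L\epsilon+o(1).\tag{9}$$

*Step 3: the two cases.* If $j\notin\mathcal N_i$, all $G_r$ vanish. Divide (9) by $\langle I_s\rangle$, use (6), and take the three limits in order. This gives $\gamma_{ij}^{(s)}=0$ for every $s$.

If $j\in\mathcal N_i$, put $n=B+D$. Persistence gives $\sum_{s\le n}b_s\ge\alpha$. By (8), $\alpha\langle I_n\rangle\le C\sum_{s\le n}G_s+o(1)$. Induction on $s$ in (9) now yields
$$\alpha\langle I_n\rangle\le C\sum_{s\le n}|R_s|+C\bar F\theta_L+C_L\epsilon+o(1).$$
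Using both sides of (6) and taking limits, $\sum_{s\le n}\gamma_{ij}^{(s)}\ge c>0$. ∎

## VI. LEARNING FROM FINITELY MANY ROUNDS

The event of Section V involves every agent. We now replace it by events that involve only a few. From here on there are no delays, and degrees are at most $d$.

*Definition 4 (Pattern):* A pattern has a length $n$ and a tree on a set $W\subseteq\mathcal V$, rooted at $i$. The tree edges need not be links. Its coordinates at round $t$ are the differences of states along the tree edges, together with the increment $x_i(t)-x_i(t-1)$. For each $r=1,\dots,n$, every coordinate is assigned one of two kinds of interval:

- the *narrow* interval $[-\epsilon,\epsilon]$, where $\epsilon\le1/2$;
- a *wide* interval, of length one and contained in $[-2,2]$.

Let $\nu$ be the number of narrow intervals. Let $I_s(t)$ be the indicator that the coordinates at rounds $t+1,\dots,t+s$ lie in their intervals, divided by the product of the interval lengths. Put $I_0=1$.

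A round $t$ is called **calm** if, for every $k$ within $n$ hops of $W$,
$$|x_k(t)-x_i(t)|\le K,\qquad|h_{k,q}(t)|\le K\quad(0\le q<n).$$
In the next two lemmas, constants may depend on $|W|,d,n,\kappa,K,C_0$. They do not depend on $m$, $\epsilon$ or the protocol.

*Lemma 6.1:* For $0\le r\le s\le n$, we have $\mathbb E[I_s(t)|\mathcal F_{t+r}]\le CI_r(t)$. If $t$ is calm, then $\mathbb E[I_n(t)|\mathcal F_t]\ge c$.

*Proof:* Given $\mathcal F_{t+r-1}$, the entries of $x(t+r)$ are independent Gaussians with variances in $[1/\kappa,\kappa]$. The coordinates are an affine image of $(x_k(t+r))_{k\in W}$ with determinant $\pm1$. Their density is therefore bounded, which proves the first claim.

Let $W_r$ be the set of nodes within $n-r$ hops of $W$, and put $K':=K+2n+2|W|$. Let $J_r$ be the indicator that
$$|x_k(t+q)-x_i(t)|\le K'\quad\text{for all }0\le q\le r,\ k\in W_q.$$
For $k\in W$ and $q\ge1$, this bound already follows from $I_r>0$.

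Suppose $t$ is calm, $J_{r-1}=1$ and $k\in W_r$. By (1), $|p_k(t+q)|\le2K'$ for $0\le q\le r-2$. By (3), the conditional mean of $x_k(t+r)$ is then within $K'':=K'+2n\kappa K'+K$ of $x_i(t)$. So the conditional density of $(x_k(t+r))_{k\in W_r}$ is at least $c$ on the cube of radius $K'$ about $x_i(t)$. Hence
$$\mathbb E[I_rJ_r|\mathcal F_{t+r-1}]\ge cI_{r-1}J_{r-1}.$$
Since $I_0J_0=1$, iteration proves the second claim. ∎

*Lemma 6.2:* Let $n=L+B$, $\sigma\in\{1,-1\}$ and $\alpha_0\ge0$. Suppose a signal $y$ satisfies, on $\{I_s(t)>0\}$ for $L<s\le n$,
$$y(t+s)=\sigma b_s+e_s+w(t+s),\qquad0\le b_s\le2,\qquad|e_s|\le C_0\Big(\epsilon+\sum_{L<r<s}b_r\Big).\tag{10}$$
Here $b_s,e_s$ are $\mathcal F_{t+s}$-measurable, and $w$ is the sum of the innovations of a fixed subset of $W$. Suppose also that $\sum_sb_s\ge\alpha_0$ on $\{I_n(t)>0\}$. For a sufficiently large constant $\Lambda$, put
$$Z:=\Big\langle\sum_{s=L+1}^n\Lambda^{-s}I_s(t)\,y(t+s)\Big\rangle.\tag{11}$$
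Let $\chi$ be the fraction of calm rounds $t<T$. With probability at least $1-2e^{-cT\epsilon^{\nu+2}}$,
$$\sigma Z\ge c\alpha_0\chi-C\epsilon.$$

*Proof:* Put $G_s:=\mathbb E[I_sb_s|\mathcal F_t]$. By (10) and Lemma 6.1,
$$\sigma\mathbb E[I_s\,y(t+s)|\mathcal F_t]\ge G_s-C_1\sum_{L<r<s}G_r-C_1\epsilon.$$
Let $Y(t)$ be the sum inside (11). If $\Lambda\ge1+2C_1$, then
$$\sigma\mathbb E[Y(t)|\mathcal F_t]\ge\tfrac12\sum_s\Lambda^{-s}G_s-C\epsilon.$$
Moreover,
$$\alpha_0\,\mathbb E[I_n|\mathcal F_t]\le\sum_s\mathbb E[I_nb_s|\mathcal F_t]\le C\sum_sG_s.$$
Thus $\sigma\mathbb E[Y(t)|\mathcal F_t]\ge c\alpha_0\mathbf 1\{t\text{ calm}\}-C\epsilon$.

Finally, $I_s\le\epsilon^{-\nu}$, $\mathbb E[I_s|\mathcal F_t]\le C$, and $|y|\le C+|w|$ on $\{I_s>0\}$. So Lemma 2.1(ii) applies with $v=\epsilon^{-\nu}$. ∎

### Learning Algorithm

The algorithm compares two candidate neighborhoods $S\not\subseteq S'$ of agent $i$, each of size at most $d$. The pattern has length $n=L+B$, and its tree is the star on $W=\{i\}\cup S\cup S'$ centered at $i$.

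- In the first $L$ rounds all coordinates are narrow. This clears the memory of $p_i$.
- In the last $B$ rounds, $x_k-x_i$ is narrow for $k\in S\cap S'$, lies in $[1,2]$ for $k\in S\setminus S'$, and lies in $[-2,-1]$ for $k\in S'\setminus S$. The increment of $x_i$ is narrow if $L\ge1$, and lies in $[-\frac12,\frac12]$ if $L=0$.

Let $Z_i(S,S')$ be the statistic (11) with $y=\Delta x_i$. Since $|S\cap S'|\le d-1$, the number of narrow intervals is at most
$$\nu_B:=\begin{cases}B(d-1),&L=0,\\ L(2d+1)+Bd,&L\ge1.\end{cases}$$

**Algorithm 1** Exact Topology Learning with Varying Weights

**Input:** states $x(0),\dots,x(T+n)$; parameters $d,L,B,M,\beta,\epsilon,\Lambda,\tau$
**Output:** edge set $\hat{\mathcal E}$

1: **for all** $i\in\mathcal V$ **do**
2: &emsp; $\mathcal C_i\leftarrow\{k\ne i: i\text{ and }k\ (M,\beta)\text{-agree}\}$
3: &emsp; **for all** $S,S'\subseteq\mathcal C_i$ of size at most $d$ with $S\not\subseteq S'$ **do**
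4: &emsp;&emsp; **if** $Z_i(S,S')>\tau$ **then** eliminate $S'$
5: &emsp; **end for**
6: &emsp; $\hat{\mathcal N}_i\leftarrow$ a smallest candidate not eliminated (empty if there is none)
7: **end for**
8: $\hat{\mathcal E}\leftarrow\{(i,j):j\in\hat{\mathcal N}_i\}$

For fixed $d,L,B$ the running time is $O(m^{2d+1}T)$.

The *kernel version* of the algorithm is meant for oblivious protocols. It takes $B=\Lambda=1$, and replaces the factor $(2\epsilon)^{-1}\mathbf 1\{|z|\le\epsilon\}$ of each narrow coordinate $z$ by $\psi(z):=\sin(\Omega z)/(\pi z)$.

Fix $\eta\in(0,1]$, and put $N:=(2d+1)(d+1)^n$ and $\beta:=\eta/(8N)$. In the rest of this section constants depend only on $d,L,B,\kappa,\eta,M$, unless stated otherwise.

*Lemma 6.3:* There is a constant $K$ with the following property. On $\mathcal A$, outside an event of probability $mne^{-T/2}$, every pattern examined by Algorithm 1 has $\chi\ge1-\eta/4$.

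*Proof:* At most $N$ nodes lie within $n$ hops of $W$. They are joined to $i$ by a tree of agreeing pairs, of depth at most $n+1$. So their states are all within $(n+1)M$ of $x_i$, except in a fraction $N\beta=\eta/8$ of the rounds.

By Lemma 2.1(iii), $\langle h_{k,q}^2\rangle\le C$ for all $k$ and $q<n$, outside the stated event. The second condition for a calm round then fails in a fraction at most $CNn/K^2$ of the rounds. This is at most $\eta/8$ for large $K$. ∎

*Theorem 6.4:* Let $\mathcal G$ have degree at most $d$, let the noise have order $L$, and let $\alpha,\delta\in(0,1)$. The parameters can be chosen from $d,L,B,\kappa,\eta,M,\alpha$ so that the following hold.

(a) For every $(\alpha,B)$-persistent protocol, Algorithm 1 (with $\eta=1$) satisfies $\mathbb P(\mathcal A,\ \hat{\mathcal E}\ne\mathcal E)\le\delta$ whenever
$$T\ge C\alpha^{-\nu_B-2}\log(m/\delta).$$

(b) Let $\mathcal A'$ be the event that, for all $i$ and $j\in\mathcal N_i$, we have $a_{ij}(t)\ge\alpha$ in at least $\eta T$ of the rounds $t<T$. For every oblivious protocol, the kernel version satisfies $\mathbb P(\mathcal A\cap\mathcal A',\ \hat{\mathcal E}\ne\mathcal E)\le\delta$ whenever
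$$T\ge C\alpha^{-2}\big(\log(2/\alpha)\big)^{\nu_1/2}\log(m/\delta).$$

*Proof:* On $\mathcal A$ we have $\mathcal N_i\subseteq\mathcal C_i$. It is enough to show, for the comparisons examined, that
$$Z_i(S,\mathcal N_i)\le\tau<Z_i(\mathcal N_i,S').\tag{12}$$
Indeed, $\mathcal N_i$ then survives, and every surviving set contains it. There are at most $2m^{d+1}$ possible comparisons that involve a true neighborhood, and we take a union bound over all of them.

Put $\sigma=1$ if $S=\mathcal N_i$, and $\sigma=-1$ if $S'=\mathcal N_i$. For $s>L$, put
$$b_s:=\sum_{k\in\mathcal N_i\setminus(S\cap S')}a_{ik}(t+s)\,|x_k(t+s)-x_i(t+s)|,$$
and put $b_s=0$ for $s\le L$.

(a) On $\{I_s>0\}$ we have $|u_i(t+r)-\sigma b_r|\le\epsilon$ for $1\le r\le s$. If $L\ge1$, the increments are narrow, so $|p_i(t+r)|\le2\epsilon+b_r$ for $1\le r<s$. These samples include all $L$ that enter the prediction of $p_i(t+s)$. Hence (10) holds.

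If $S=\mathcal N_i$, some neighbor lies in $S\setminus S'$, and persistence gives $\sum_sb_s\ge\alpha$ on $\{I_n>0\}$. Lemmas 6.2 and 6.3 then give $Z\ge\frac34c\alpha-C\epsilon$. If $S'=\mathcal N_i$, Lemma 6.2 with $\alpha_0=0$ gives $Z\le C\epsilon$.

Take $\tau=c\alpha/4$ and $\epsilon=\min(1/2,\tau/C)$. Then (12) fails on $\mathcal A$ with probability at most
$$4m^{d+1}e^{-cT\alpha^{\nu_B+2}}+mne^{-T/2}\le\delta.$$

(b) Here $n=L+1$, and all weights are $\mathcal F_0$-measurable. Given $\mathcal F_t$, the narrow coordinates $Y\in\mathbb R^\nu$ and the wide coordinates $Y'$ are jointly Gaussian.

Consider their dependence on the innovations of $W$ in rounds $t,\dots,t+n-1$. It is given by a square block triangular matrix with bounded entries and determinant $\pm1$. The inverse of this matrix is bounded, and the other innovations only add covariance. So the covariance of $(Y,Y')$ is at least $cI$. The same holds for the covariance of $Y$ given $Y'$.

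Let $f(\cdot|Y')$ and $\varphi$ be the conditional density and characteristic function of $Y$. Then $|\varphi(\omega)|\le e^{-c|\omega|^2}$. The Fourier transform of $\psi$ is the indicator of $[-\Omega,\Omega]$, and $z\psi(z)=\sin(\Omega z)/\pi$ contains only the frequencies $\pm\Omega$. With $\Psi:=\prod_l\psi(Y_l)$, Fourier inversion gives
$$\big|\mathbb E[\Psi|\mathcal F_t,Y']-f(0|Y')\big|\le Ce^{-c\Omega^2},\qquad\big|\mathbb E[\Psi Y_l|\mathcal F_t,Y']\big|\le Ce^{-c\Omega^2}.\tag{13}$$
If $\nu=0$, read $\Psi=f=1$.

Let $J$ be the indicator that $Y'$ lies in its intervals. When $J=1$, (2) and (3) give the exact identity
$$\Delta x_i(t+n)=\sigma b_n+\xi^\top Y+w_i(t+n).$$
Here $\xi$ is bounded and $\mathcal F_t$-measurable, and $b_n$ depends only on $Y'$ and the weights. The statistic is $\langle X\rangle$, where $X(t):=J\Psi\,\Delta x_i(t+n)$. By (13),
$$\sigma\mathbb E[X(t)|\mathcal F_t]\ge\mathbb E[Jf(0|Y')\,b_n|\mathcal F_t]-Ce^{-c\Omega^2}.$$

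The first term on the right is nonnegative. Letting $\epsilon\to0$ in Lemma 6.1 gives $\mathbb E[Jf(0|Y')|\mathcal F_t]\ge c$ at calm rounds. If $S=\mathcal N_i$, pick $j\in S\setminus S'$, so that $b_n\ge a_{ij}(t+n)$ when $J=1$. On $\mathcal A\cap\mathcal A'$, outside the event of Lemma 6.3, at least $\eta T-n-\eta T/4\ge\eta T/2$ rounds are calm and have $a_{ij}(t+n)\ge\alpha$.

Take $\Omega^2=C\log(2/\alpha)$ with $C$ large. The average conditional mean of $X$ is then at least $2\tau$ if $S=\mathcal N_i$, and at most $\tau/2$ if $S'=\mathcal N_i$, for some $\tau=c\alpha$.

For concentration, put $V:=|\Psi|+\sum_l|\Psi Y_l|$. Then $|X|\le V(C+|w_i|)$ and $V\le C\Omega^\nu$. Also $\mathbb E[V^2|\mathcal F_t]\le C\Omega^\nu$, because $\int\psi^2=\Omega/\pi$, $|z\psi(z)|\le1$, and all marginals of $Y$ have bounded densities. Lemma 2.1(ii), with $v=\Omega^\nu$ and accuracy $\tau/2$, gives (12). ∎

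When links never fail, the noise need not have finite order. The next result is proved in the Appendix.

*Theorem 6.5:* Let $\mathcal G$ have degree at most $d$, and let the protocol be $(\alpha,1)$-persistent. Let $L$ satisfy
$$\sum_{l>L}\phi_{il}^2\le\frac{\alpha^2}{64(2d+1)\kappa^2}\quad\text{for all }i.\tag{14}$$
Then a variant of Algorithm 1 satisfies $\mathbb P(\mathcal A,\ \hat{\mathcal E}\ne\mathcal E)\le\delta$ for $T\ge C\log(m/\delta)$, where $C$ depends only on $d,L,\kappa,M,\alpha$.

Every spectrum allowed in Section III satisfies (14) for some $L$.

## VII. HIDING A LINK

With symmetric weights, the term $a_{ij}(x_j-x_i)$ is a flow along a link. The agents can cancel it by adjusting the weights along another path. This fails only when the states nearly coincide across a whole cut. The resulting protocol is optimal up to a constant factor.

*Theorem 7.1:* Let $i,j$ be nonadjacent nodes of a connected graph $\mathcal H$ on $m$ nodes, with cut rank $\rho$. Let $\mathcal H^+$ be $\mathcal H$ with the link $(i,j)$ added. Consider symmetric $(\alpha,B)$-persistent protocols with unit white noise. Constants depend only on $\mathcal H$ and $B$, and in (a) also on $M$.

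(a) Let $\beta=1/(4m)$ and $T\ge C\alpha^{-B\rho-2}\log(2/\delta)$. There is a test between $\mathcal H$ and $\mathcal H^+$, based on $x(0),\dots,x(T+B)$, with $\mathbb P(\mathcal A,\ \text{error})\le\delta$ for every such protocol.

(b) For $\alpha\le1/(8m^2)$, there are such protocols on $\mathcal H^+$ and on $\mathcal H$, the latter with constant weights, whose laws over $T$ rounds satisfy
$$\mathrm{KL}(\mathbb P_{\mathcal H^+}\|\mathbb P_{\mathcal H})\le CT\alpha^{B\rho+2}.$$
Under both protocols, for any $\beta>0$ and $M=C/\sqrt\beta$, we have $\mathbb P(\mathcal A)\ge1-e^{-T}$.

By Pinsker's inequality, the link can thus be hidden for a time of order $\alpha^{-B\rho-2}$. By (a), it cannot be hidden longer while neighbors agree.

*Proof:* (a) Let $U$ attain $\rho$. A spanning forest of $\partial U$ together with the pair $(i,j)$ is still a forest. Extend it to a tree on $W=\mathcal V$. For $B$ rounds, make the $\rho$ forest coordinates narrow, require $x_j-x_i\in[1,2]$, and assign $[-\frac12,\frac12]$ to the other coordinates. Thus $\nu=B\rho$.

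Take $y=\sum_{k\in U}\Delta x_k$. By symmetry, the flows inside $U$ cancel. On the pattern, the difference across each link of $\partial U$ is at most $m\epsilon$. So (10) holds with $L=0$ and $b_s=a_{ij}(x_j-x_i)$, evaluated at $t+s$. On $\mathcal A$, three quarters of the rounds are calm with $K=mM$.

Apply Lemma 6.2 with $(\sigma,\alpha_0)=(1,\alpha)$ under $\mathcal H^+$. Under $\mathcal H$ we have $b_s=0$, and we apply it with $(-1,0)$. Choose $\epsilon$ and the threshold as in Theorem 6.4(a).

(b) Start from $x(0)=0$. On $\mathcal H$, give every link the weight $a:=1/(4m)$.

On $\mathcal H^+$, write $z:=x_j-x_i$. Call a link $(k,l)$ of $\mathcal H$ *flat* if $|x_k-x_l|<2\alpha|z|/a$. Call a round *blocked* if every path from $i$ to $j$ in $\mathcal H$ has a flat link. Round zero is not blocked. The protocol is as follows, with all unspecified link weights equal to $a$.

- In an unblocked round, set $a_{ij}=\alpha$. If $z\ne0$, take the first path $i=k_0,\dots,k_q=j$, in some fixed order, that has no flat link. Set
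$$a_{k_{r-1}k_r}=a-\frac{\alpha z}{x_{k_r}-x_{k_{r-1}}}\in[a/2,3a/2].$$
The added flows cancel at every node, so the update equals that of $\mathcal H$.
- In a blocked round, set $a_{ij}=\alpha$ if the previous $B-1$ rounds were also blocked. Otherwise set $a_{ij}=0$.

This protocol is $(\alpha,B)$-persistent. Under both protocols, self weights exceed $1/2$ and the links of $\mathcal H$ have weight at least $a/2$. So $A(t)$ contracts the deviation $\tilde x$ from the average by a factor $\lambda<1$ that depends only on $\mathcal H$. Hence
$$|\tilde x(t)|\le\sum_{l=1}^t\lambda^{l-1}|p(t-l)|.$$
All moments of $V(t):=1+|\tilde x(t)|$ are therefore bounded. By Young's inequality and Lemma 2.1(iii), $\langle|\tilde x|^2\rangle\le C$ with probability at least $1-e^{-T}$. This gives the claim on $\mathcal A$.

The two updates differ only after $B$ consecutive blocked rounds, and then by $\pm\alpha z$ in two coordinates. The chain rule gives
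$$\mathrm{KL}=\alpha^2\sum_{t<T}\mathbb E_{\mathcal H^+}\big[z(t)^2\,\mathbf 1\{t-B+1,\dots,t\text{ blocked}\}\big].\tag{15}$$

In a blocked round, let $U$ be the set reached from $i$ by links that are not flat. All links of $\partial U$ are flat. They contain no path from $i$ to $j$, since such a path would give $|z|<2m\alpha|z|/a\le|z|$. So $\partial U$ has rank at least $\rho$. Consequently $x(t)$ lies within $C\alpha V(t)$ of one of finitely many subspaces of codimension $\rho$.

Condition on $\mathcal F_{t-1}$, and consider the shell $r\le|p(t-1)|<r+1$. On it, $V(t)\le(r+2)V(t-1)$, and the noise density is at most $e^{-r^2/2}$. The blocked part of the shell has volume at most $C(\alpha V(t-1))^\rho(r+2)^m$. Summing over $r$,
$$\mathbb E\big[V(t)^q\,\mathbf 1\{t\text{ blocked}\}\,\big|\,\mathcal F_{t-1}\big]\le C_q\,\alpha^\rho\,V(t-1)^{q+\rho}.$$
Apply this $B$ times, starting from $q=2$. Each expectation in (15) is then at most $C\alpha^{B\rho}$. ∎

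*Corollary 7.2:* Fix $d\ge2$, $B\ge1$ and $\beta>0$. There are $M$ and $c$, depending only on these, such that the following holds for all sufficiently small $\alpha$ and all $m\ge16(d+1)$. Let
$$T=\lfloor c\,\alpha^{-B(d-1)-2}\log m\rfloor.$$
Every estimator based on $x(0),\dots,x(T+B)$ has $\mathbb P(\mathcal A,\ \hat{\mathcal E}\ne\mathcal E)\ge1/3$ for some graph of degree at most $d$, not necessarily connected, and some symmetric $(\alpha,B)$-persistent protocol with unit white noise. The same holds for constant weights with $T=\lfloor c\alpha^{-2}\log m\rfloor$.

*Proof:* Let $\mathcal H$ be the complete graph on $d+1$ nodes with the link $(i,j)$ removed. Then $\rho=d-1$. Take $q=\lfloor m/(d+1)\rfloor\ge16$ disjoint copies, and leave the other nodes isolated. Under $\mathbb P_0$, all copies run the constant protocol. Under $\mathbb P_k$, copy $k$ runs the protocol on $\mathcal H^+$ instead.

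For small $c$, Theorem 7.1(b) gives $\mathrm{KL}(\mathbb P_k\|\mathbb P_0)\le\frac14\log q$. By Fano's inequality, the average error over $k=1,\dots,q$ is at least
$$1-\frac{\frac14\log q+\log2}{\log q}\ge\frac12.$$
For small $\alpha$ we have $T\ge2\log m$, so $\mathcal A$ fails with probability at most $me^{-T}\le1/6$.

For constant weights, let the added link always have weight $\alpha$. The divergence is then at most $C\alpha^2$ per round, and the same argument applies. ∎

Thus Theorem 6.4(a) is optimal in $\alpha$ and $m$ for white noise. Theorem 6.4(b) is optimal up to the power of $\log(2/\alpha)$.

*Remark 2:* The event $\mathcal A$ cannot be removed from Theorem 6.4(a). In the graph $\mathcal H$ of the last proof, start from $x_i=R$, $x_j=-R$ and all other states zero. This is an eigenvector of the constant protocol with a positive eigenvalue, and no link at $i$ or $j$ is flat. For any fixed $T$, the trajectories on $\mathcal H$ and $\mathcal H^+$ coincide with probability tending to one as $R\to\infty$.

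## VIII. CONCLUSION

Under independent Gaussian noises with spectra bounded above and below, the classical conditions for consensus also determine a connected topology from one trajectory, although second order statistics do not. In the finite sample setting of Section VI, weights that are independent of the noise leave the exponent of $1/\alpha$ at two. Weights that react to the states raise it, for white noise, to exactly $B(d-1)+2$.

These results describe what can be learned in principle. The constants are large, and no numerical performance is claimed. The optimal exponent for colored noise with state-dependent weights remains open, as does the case of unobserved agents.

## IX. APPENDIX: REMAINING PROOFS

*Proof of Lemma 3.1:* Freeze the realized weights and delays. Without noise, $O(t)$ does not increase. Normalize the initial states to $[0,1]$ and, reflecting if necessary, assume $x_1(0)\ge1/2$. By persistence and induction on $r$, an agent $r$ hops from agent 1 has state at least $\alpha^t/2$ for all $t\ge r(B+D)$. So $O$ contracts by the factor $1-\alpha^n/2$ in $n=m(B+D)$ rounds, from any starting round. Superposition gives $O(t)\le C\lambda^tO(0)+\bar O(t)$. ∎

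*Proof of Lemma 3.2:* Fix $i,j$. With $e_k$ the standard basis vectors, put
$$v_{t,s}:=A(t-s)^\top\cdots A(t-1)^\top(e_i-e_j).$$
This vector is orthogonal to $\mathbf 1$, and
$$x_i(t)-x_j(t)=v_{t,t}^\top x(0)+\sum_{s<t}v_{t,s}^\top\,p(t-s-1).\tag{16}$$
The first term is at most one in absolute value.

For $K\ge2$, call $(t,s)$ bad if $|v_{t,s}|^2>K\lambda^{s/2}$. Given $A(t),A(t+1),\dots$, this has probability at most $2\lambda^{s/2}/K$.

Suppose more than $\beta T/2$ rounds $t<T$ belong to a bad pair. Choosing greedily from the last round backwards gives bad pairs with disjoint intervals $[t-s,t)$ of total length at least $\beta T/2$. Any given family of this kind is bad with probability at most $\lambda^{\beta T/8}\prod(2\lambda^{s/4}/K)$. The sum over all families is at most $\lambda^{\beta T/8}(1+C/K)^T$, which is at most $e^{-cT}$ for large $K$.

Given the seed, the sums in (16) at the remaining rounds form a centered Gaussian vector. By Young's inequality, its covariance is at most $C'I$, where $C'=\kappa K(\sum_s\lambda^{s/4})^2$. By Lemma 2.1(iii), with probability at least $1-e^{-T/2}$, at most $\beta T/2$ of its entries exceed $\sqrt{8C'/\beta}$ in absolute value. Take $M=1+\sqrt{8C'/\beta}$ and sum over pairs. ∎

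*Proof of Theorem 6.5:* Take $B=\eta=1$ and $\epsilon=1/2$, so that $n=L+1$ and $I_n$ is an indicator. Replace the intervals $\pm[1,2]$ by $\pm[R,R+1]$, and use the statistic
$$Z:=\big\langle I_n(t)\,(\Delta x_i(t+n)-\alpha R/2)\big\rangle.$$

In the proof of Lemma 6.1, only the last round changes. It involves at most $2d+1$ states, each within $R+C$ of its conditional mean. So at calm rounds
$$\mathbb E[I_n|\mathcal F_t]\ge q:=c\,e^{-(2d+1)\kappa R^2},$$
with $c$ independent of $R$.

Put $H(t):=(|h_{i,L}(t+1)|-\alpha R/4)_+$. By (14) and the Gaussian tail bound, $\mathbb EH\le Ce^{-2(2d+1)\kappa R^2}$. Fix $R$ so large that $\mathbb EH\le q/16$ and $\alpha R/4\ge L\kappa+2$.

On the pattern, $|p_i(t+r)|\le1$ for $1\le r\le L$. Also, $u_i(t+n)\ge\alpha R-\frac12$ if $S=\mathcal N_i$, and $u_i(t+n)\le\frac12$ if $S'=\mathcal N_i$. With $\sigma$ as in Theorem 6.4, (2) and (3) give
$$\sigma Z\ge\langle I_n\rangle-|\langle I_nw_i(t+n)\rangle|-\langle H\rangle.$$

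We bound the three terms on $\mathcal A$, outside an event of probability $Cm^{d+1}e^{-cT}$. Lemmas 2.1(ii) and 6.3 give $\langle I_n\rangle\ge q/2$ and $|\langle I_nw_i\rangle|\le q/16$. Since $h_{i,L}$ has a bounded spectral density, $\langle H\rangle$ is a $C/\sqrt T$-Lipschitz function of a standard Gaussian vector. An $\ell$-Lipschitz function of such a vector exceeds its mean by $y$ with probability at most $e^{-y^2/(2\ell^2)}$ [17, Theorem 5.6]. Hence $\langle H\rangle\le q/8$.

Thus $\sigma Z>0$, and (12) holds with $\tau=0$. ∎
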